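# The Approximability of Traffic Matrix Decomposition with a Prescribed Number of Switching Modes

Claude

*Autonomous unpublished manuscript*

Abstract: **The approximability of traffic matrix decomposition with a prescribed number of switching modes.** A TDMA schedule covers an $n\times n$ traffic matrix by weighted permutation matrices. We ask for the shortest schedule with at most $Q$ of them. Our algorithms never exceed $Q$, and their guarantees refer to the optimum for the same $Q$. For matrices without zero entries we obtain a constant ratio for every $Q\ge n$, and the ratio $1+\varepsilon$ as soon as $Q-n$ exceeds a fixed polynomial in $(\log n)/\varepsilon$. For such matrices and $Q=n$, a randomized algorithm is asymptotically optimal whenever the largest entry is negligible compared with the largest row or column sum. Sparse matrices behave differently. If every row and column has exactly $\Delta$ positive entries and $Q=\Delta$, the ratio $2\sqrt\Delta$ can be achieved, while the ratio $\Delta^{1/2-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

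Key Words: Matrix decomposition problem, TDMA satellite communication, approximation scheme, hardness of approximation, edge coloring, Latin squares.

## 1 Introduction

### 1.1 Background and Description of the Problem

A TDMA satellite connects $n$ senders to $n$ receivers according to a permutation, called a *switching mode*. Changing the mode costs time, so only a limited number of modes can be used in a frame. This leads to the following problem.

> Given a nonnegative $n\times n$ matrix $T\ne0$ and a number $Q$, find $q\le Q$ permutation matrices $P^1,\dots,P^q$ and durations $l_1,\dots,l_q\ge0$ with
> $$T\le\sum_{i=1}^q l_iP^i \tag{1}$$
> such that the total duration $\sum_i l_i$ is as small as possible.

We denote the minimum by $\mathrm{OPT}(Q)$. A *line* is a row or a column, and $t_e$ is the entry in the cell $e$. We write $t^*$ for the largest line sum, $t_{\max}$ for the largest entry, and $\Delta$ for the largest number of positive entries in a line. The problem is feasible exactly when $Q\ge\Delta$, and $t_{\max}\le t^*\le\mathrm{OPT}(Q)$.

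We call $T$ *regular* if every line has exactly $\Delta$ positive entries, and *positive* if it has no zeros. If $T$ is regular and $Q=\Delta$, no entry can be split between two modes. A schedule is then a partition of the positive cells into $\Delta$ permutations, each lasting as long as its largest entry.

Cells are regarded as edges of a bipartite graph on the lines. We shall often use Kőnig's theorem that a bipartite multigraph of maximum degree $d$ splits into $d$ matchings. An *$r$-factor* is a subgraph in which every line has degree $r$.

The bound $Q$ has to be taken literally, because a single mode can matter a great deal.

*Example 1:* Let $n=2a-1$. Put ones in an $a\times a$ block and a tiny number $\gamma>0$ everywhere else. Every permutation meets the block, so $\mathrm{OPT}(n)=2a-1$. With $n+1$ modes we can spend $a$ modes on the block and the opposite block, and $a$ modes on the remaining cells. Hence $\mathrm{OPT}(n+1)\le a(1+\gamma)$. ●

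### 1.2 Related Results

With about $n^2$ modes the duration $t^*$ can always be attained (Inukai (1979), Burkard (1985)). With the smallest possible number of modes the problem is NP-hard (Gopal and Wong (1985), Rendl (1985)). Balas and Landweer (1983) gave a heuristic for that case.

Rote and Vogel (1993) studied the range in between. By scaling and maximum flows they obtained the duration $t^*(Q-n/2)/(Q-n+1/2)$. We need only the simplest form of their argument. If the entries are rounded up to multiples of $t^*/(Q-\Delta)$, no line has more than $Q$ units, and thus

$$\mathrm{OPT}(Q)\le\frac{Q}{Q-\Delta}\,t^*\qquad(Q>\Delta). \tag{2}$$

Towles and Dally (2003) achieved the duration $O(t^*\log n)$ with $n$ modes. All these guarantees compare the schedule with $t^*$. To our knowledge they were also the best known approximation ratios for a prescribed $Q$, and for $Q=\Delta\ll n$ nothing better than the trivial order $\Delta$ was known.

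More is known when the number of modes is not prescribed. If entries may not be split, one obtains the bipartite *max edge coloring* problem. It can be approximated within $2$ (Kesselman and Kogan (2007)) and within $1.74$ (Lucarelli and Milis (2011)), but not below $7/6$ unless P = NP (de Werra et al. (2009)). If every mode incurs a setup cost, ratios close to $2$ are due to Crescenzi, Deng, and Papadimitriou (2001) and Afrati et al. (2005). Schwartz, Singh, and Yazdanbod (2019) maximize the traffic served in a given time. Example 1 indicates why such results do not carry over to a fixed $Q$.

We borrow several tools. Linear programs over patterns go back to Gilmore and Gomory (1961). Our rounding lemma is that of Beck and Fiala (1981); Jahanjou, Rajaraman, and Stalfa (2020) use similar rounding for switches. Lemma 4 follows the cut counting approach of Karger (1999). The gadget in section 3.3 is adapted from Even, Itai, and Shamir (1976). Many copies of a routing gadget were used to create a polynomial gap by Guruswami et al. (2003).

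### 1.3 Results and Overview of the Present Paper

The table lists our ratios with respect to $\mathrm{OPT}(Q)$. Here $C$ is an absolute constant. All algorithms take polynomial time, that of theorem 3 in expectation.

| matrices | number of modes | ratio | theorem |
|---|---|---|---|
| positive | any $Q\ge n$ | $O(1)$ | 1 |
| positive | $Q\ge n+(C\log_2 n/\varepsilon)^{11}$ | $1+\varepsilon$ | 2 |
| arbitrary | $Q\ge\Delta+\Delta^{11/12}(C/\varepsilon)^{11}$ | $1+\varepsilon$ | 2 |
| positive | $Q=n$ | $1+O\big(1/\sqrt{\log n}+\sqrt{t_{\max}/t^*}\big)$ | 3 |
| regular | $Q=\Delta$ | $2\sqrt\Delta$ | 4 |
| regular | $Q=\Delta$ | $\Delta^{1/2-\varepsilon}$ is NP-hard | 5 |

The main results are theorems 3 and 5. They concern the classical case without any spare mode, where every mode must be a perfect matching of the positive cells. Theorem 3 solves this case asymptotically for positive matrices with no dominant entry. Theorems 4 and 5 determine the best possible exponent for regular matrices.

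Section 2 presents three algorithms. Section 3 treats sparse matrices, and section 4 lists what remains open.

## 2 The Algorithms

### 2.1 Method I – Any Number of Modes: Greedy Coloring

Let $T$ be positive and $Q=n+k$ with $k\ge0$. Let $\theta_d$ be the maximum, over all lines, of the $d$-th largest entry of the line, and put

$$\Lambda=t^*+\sum_{k<d\le n}\theta_d .$$

This quantity determines the optimum up to a constant factor. The completion step in the proof is in the spirit of Towles and Dally (2003).

**Theorem 1:** If $T$ is positive and $Q\ge n$, then $\mathrm{OPT}(Q)\ge\Lambda/2$, and a schedule with at most $Q$ modes and duration $O(\Lambda)$ can be found in polynomial time.

*Proof:* In any schedule, at most $k$ entries of a line lie in more than one mode. Thus at least $d-k$ of the $d$ largest entries are covered by single modes, and the $(d-k)$-th longest mode lasts at least $\theta_d$. Summing over $d$ and using $\mathrm{OPT}(Q)\ge t^*$ gives the lower bound.

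For $Q>2n$ the upper bound follows from (2), applied with $2n$ modes. So let $Q\le2n$ and $F=t^*/(k+1)$. Cut each entry $t_e$ into $\lceil t_e/F\rceil$ equal pieces. Every line then has at most $Q$ pieces. Define $\phi_d$ for the pieces as $\theta_d$ was defined for the entries. We have $\phi_d\le F$, and $\phi_d\le\theta_{d-k}$ for $d>k$. Hence $\sum_d\phi_d\le2kF+\sum_{d>k}\theta_d\le2\Lambda$.

Let $h=\lfloor n/24\rfloor$, and call a piece *heavy* if it exceeds $\phi_{h+1}$. A line has at most $h$ heavy pieces. We take the heavy pieces in decreasing order and put each into the first matching where it fits, allowing at most $\lfloor n/2\rfloor$ pieces per matching.

Consider a heavy piece of size $x$, and let $d\le h$ be the largest index with $\phi_d\ge x$. When this piece is placed, at most $2d-2$ matchings meet its two lines and at most $3d$ matchings are full. Therefore $5h$ matchings suffice, and the $c$-th one has no piece larger than $\phi_{\lceil c/5\rceil}$.

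We complete these matchings, one after another, by unused pieces that are not heavy. A matching leaves $u\ge n/2$ rows and $u$ columns free. In each line at most $6h\le u/2$ cells are heavy or used, so Hall's theorem provides a completion.

The remaining pieces have maximum degree at most $Q-5h$ and are colored arbitrarily. The total duration is at most $5\sum_d\phi_d+Q\phi_{h+1}=O(\Lambda)$. ■

Since $\theta_d\le t^*/d$, the case $k=0$ recovers the bound $O(t^*\log n)$.

### 2.2 How to Round a Fractional Schedule

The other two methods start from linear programs. Both use the following lemma.

**Lemma 1:** Suppose that each cell carries a probability distribution on an explicit finite list of nonnegative vectors. Each vector has at most $s$ nonzero components, and its $i$-th component is at most $A_i$. In polynomial time we can select one vector from each support such that, in every line, the sum of the $i$-th components exceeds its expectation by at most $4sA_i$.

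*Proof:* Treat the probabilities as variables, and call a variable *floating* if it lies strictly between $0$ and $1$. Suppose that $f>0$ variables float. We preserve the total probability of each cell, which gives at most $f/2$ equations on the floating variables. We also preserve every line sum that involves more than $4s$ floating variables. A variable occurs in at most $2s$ line sums, so this gives fewer than $f/2$ equations.

Hence the floating variables can be moved until one more of them becomes $0$ or $1$. We repeat this until none floats. A line sum changes only after at most $4s$ of its variables are left floating. ■

### 2.3 Method II – A Few Spare Modes: Patterns

Rounding a fractional schedule creates additional modes. We make room for them beforehand, by mixing the optimum with a small amount of a crude schedule that uses fewer modes.

Normalize $t^*=1$ and let $k=Q-\Delta$. We treat two cases together. Either $T$ is positive, $n\ge2$, and $\Gamma=\log_2n$, or $T$ is arbitrary and $\Gamma=\Delta^{1/12}$. Let $\varepsilon$ be smaller than a suitable absolute constant, and assume

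$$k\ge\lambda^{11},\qquad\text{where }\lambda=\Gamma/\varepsilon .$$

If $k\ge\Delta/\varepsilon$, then (2) already yields the ratio $1+\varepsilon$. So we assume $k<\Delta/\varepsilon$. Then $1/\varepsilon\le\Delta$, and $\log(Q/\varepsilon)=O(\Gamma)$. Two facts hold in both cases.

- (F1) Some schedule has at most $Q-k/2$ modes and duration $O(\Gamma)$. This follows from theorem 1 in the first case and from (2) in the second.
- (F2) Every line has at least $Q-\lambda k$ positive entries. In the first case it has $Q-k$, and in the second case $Q\le\lambda k$.

We set

$$B=\lfloor k/\lambda^4\rfloor,\qquad \theta=\lambda^{-6},\qquad W=\lambda^{-8},\qquad u=\varepsilon/Q .$$

The modes are divided into classes $0,1,\dots,m$, with durations $\ell_0=\theta$ and $\ell_i=u\lceil(1+\varepsilon)^{i-1}\rceil$ for $i\ge1$. Here $m$ is the first positive index with $\ell_m\ge W$. Thus $m=O(\lambda)$ and $\ell_m\le3W\le\theta$. Every duration $l\le W$ can be rounded up to some $\ell_i\le(1+\varepsilon)l+u$ with $i\ge1$.

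An entry is *large* if it exceeds $\theta$. A line has at most $1/\theta$ large entries. The other positive entries are *small*. A *pattern* for a small entry $t_e$ is either a single piece of class $0$, or a nonnegative integer vector $(a_1,\dots,a_m)$ of numbers of pieces with

$$\sum_ia_i\ell_i\ge t_e,\qquad\sum_ia_i\le B,\qquad a_i\ell_i\le2\theta\ \text{ for all }i .$$

The linear program chooses a probability distribution on patterns for every small entry. For every large entry it chooses real numbers of pieces $x_{e1},\dots,x_{em}\ge0$ with $\sum_ix_{ei}\ell_i\ge t_e$. In each line, the expected number of pieces of class $i$ must be at most a variable $q_i$. The objective is to

$$\text{minimize }\sum_i\ell_iq_i\quad\text{subject to }\sum_iq_i\le Q-\frac{k}{4\lambda}. \tag{3}$$

Patterns correspond to paths in a dynamic programming table whose states record the class, the number of pieces, and the covered amount in units of $u$. This table has polynomial size. Replacing the distributions by unit flows, we can solve (3) in polynomial time and obtain distributions with polynomial support.

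**Lemma 2:** The program (3) has a solution of value $(1+O(\varepsilon))\,\mathrm{OPT}(Q)$.

*Proof:* Take any schedule with $q\le Q$ modes and duration $d=O(\Gamma)$. Cut its modes into parts of duration at most $W$. This adds at most $d/W=O(\lambda^9)\le k$ modes. Rounding the durations up to classes gives a total of at most $(1+\varepsilon)d+2\varepsilon$.

For each small entry, keep a minimal set of its pieces that still covers it. By minimality, $a_i\ell_i\le\theta+\ell_i\le2\theta$. A line has at most $Q+k$ pieces. By (F2), at most $(\lambda+1)k/B=O(\lambda^5)$ of its entries therefore have more than $B$ pieces. The small ones among them are moved to class $0$, which costs $O(\lambda^5\theta)=O(\varepsilon)$.

We now have a solution with $\sum_iq_i\le q+O(\lambda^9)$ and value at most $(1+\varepsilon)d+O(\varepsilon)$. It satisfies all constraints except possibly the bound on $\sum_i q_i$ in (3).

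Apply this construction to an optimal schedule and to the schedule from (F1). Combine the two solutions with the weights $1-1/\lambda$ and $1/\lambda$. The combination has

$$\sum_iq_i\le Q-\frac{k}{2\lambda}+O(\lambda^9)\le Q-\frac{k}{4\lambda}.$$

Its value is at most $(1+\varepsilon)\mathrm{OPT}(Q)+O(\varepsilon)$, and $\mathrm{OPT}(Q)\ge1$. ■

**Theorem 2:** There is a constant $C$ with the following property. Let $0<\varepsilon<1$, and suppose that

- $T$ is positive and $Q\ge n+(C\log_2n/\varepsilon)^{11}$, or
- $T$ is arbitrary and $Q\ge\Delta+\Delta^{11/12}(C/\varepsilon)^{11}$.

Then a schedule with at most $Q$ modes and duration at most $(1+\varepsilon)\mathrm{OPT}(Q)$ can be found in time polynomial in the input size and $1/\varepsilon$.

*Proof:* Solve (3) and round every $x_{ei}$ up. Select the patterns by lemma 1, with $s=m+1$ and $A_i=\min\{B,2\theta/\ell_i\}$. The pieces of class $i$ form a multigraph of maximum degree at most

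$$q_i+1/\theta+4(m+1)A_i ,$$

where the term $1/\theta$ is absent for $i=0$. We split this multigraph into modes of duration $\ell_i$.

The number of modes exceeds $\sum_iq_i$ by $O(m/\theta+m^2B)=O(\lambda^7+k/\lambda^2)$, which is at most $k/(4\lambda)$. The duration exceeds the value of (3) by $O(mW/\theta+m^2\theta)=O(\varepsilon)$. Now apply lemma 2 and divide $\varepsilon$ by a constant. ■

### 2.4 Method III – No Spare Mode: Random Factors

Let $T$ be positive and $Q=n$. No room can be made now, and the cells must be partitioned exactly into $n$ permutations. We may assume that $n$ exceeds a large constant, since otherwise any schedule has duration $O(t_{\max})$.

Let $\tau_1>\tau_2>\cdots$ be the distinct entries of $T$. We use a linear program with a variable $q_a$ and a nonnegative matrix $x^a$ for each $\tau_a$:

$$\begin{aligned}&\text{minimize }\sum_a\tau_aq_a\quad\text{subject to}\\&\sum_ax^a_e=1\ \text{ for all }e,\qquad x^a_e=0\ \text{ if }t_e>\tau_a,\qquad\text{all line sums of }x^a\text{ equal }q_a .\end{aligned} \tag{4}$$

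Every schedule with $n$ modes gives a feasible solution. Hence the optimal value $L$ is at most $\mathrm{OPT}(n)$.

**Lemma 3:** From (4) we obtain a nonincreasing function $w$ on $[0,n)$ with $w(0)\le t_{\max}\le L$ and $\int_0^n w=L$, and a probability distribution $\mu_e$ on $[0,n)$ for every cell, such that

- (i) $w(s)\ge t_e$ wherever $\mu_e$ has positive density;
- (ii) for every line and every interval $I\subseteq[0,n)$, the numbers $\mu_e(I)$ in that line add up to $|I|$.

Moreover, some integer $h$ between $n^{4/5}$ and $n^{9/10}$ satisfies

$$h\,w(h)=O(L/\log n). \tag{5}$$

*Proof:* The $q_a$ add up to $n$. Lay out consecutive intervals of lengths $q_1,q_2,\dots$. On the $a$-th interval let $w=\tau_a$, and give $\mu_e$ the density $x^a_e/q_a$. Then (i) and (ii) are immediate, and together they imply $L\ge t^*\ge t_{\max}$. Finally, (5) follows from $\sum_{h=1}^{n-1}w(h)\le L$, because the sum of $1/h$ over the given range is $\Omega(\log n)$. ■

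If each cell draws a position from $\mu_e$, the cells that land in a long interval form a nearly regular graph. This alone is not enough, since a nearly regular graph need not contain even one perfect matching. The next lemma supplies what we need.

**Lemma 4:** Let $y$ be an $n\times n$ matrix with entries in $[0,1]$ and all line sums equal to $D\ge n^{3/4}/2$. Let $G$ contain each cell $e$ independently with probability $y_e$. For large $n$, with probability at least $1-\exp(-n^{1/3})$, the graph $G$ has an $r$-factor with $r=\lfloor(1-n^{-1/5})D\rfloor$.

*Proof:* By the max-flow-min-cut theorem, an $r$-factor exists if, for all row sets $X$ and column sets $Y$, the block $X\times Y$ contains at least $rj$ cells of $G$, where $j=|X|+|Y|-n$. Only pairs with $j\ge1$ matter. Let $y(X,Y)$ be the sum of $y$ over the block. Since all line sums are $D$,

$$y(X,Y)=Dj+y(\bar X,\bar Y)\ge Dj . \tag{6}$$

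By Chernoff's inequality, the pair $(X,Y)$ violates its condition with probability at most $\exp(-n^{-2/5}y(X,Y)/2)$.

We next count the pairs with $j\ge1$ and $y(X,Y)\le M$, where $M\ge D$. Such a pair divides the $2n$ lines into the two sides $X\cup\bar Y$ and $\bar X\cup Y$. By (6), the total weight of the cells joining the two sides is at most $2M$. Call a line *exceptional* if more than $D/4$ of its weight goes to the other side. There are at most $16M/D$ exceptional lines.

Put each line into a set $R$ independently with probability $100\ln n/D$. Consider a line that is not exceptional. Its expected weight to $R$ is at least $75\ln n$ on its own side and at most $25\ln n$ on the other side. By Chernoff's inequality, the first weight is the larger one with probability at least $1-n^{-2}$. Hence there is a set $R$ of size $O(n\log n/D)$ for which this holds for all lines that are not exceptional.

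The pair $(X,Y)$ can therefore be reconstructed from $R$, the exceptional lines, and the sides on which these lines lie. The number of pairs is at most

$$\exp\Big(O\Big(\frac{(n\log n+M)\log n}{D}\Big)\Big)=\exp\big(O(Mn^{-1/2}\log^2n)\big).$$

Each pair with $M/2\le y(X,Y)\le M$ fails with probability at most $\exp(-Mn^{-2/5}/4)$. Summing over $M=2D,4D,8D,\dots$ proves the lemma. ■

Lemma 4 is useless for the few longest modes, which may account for much of the duration. These are built separately. Take $h$ from lemma 3, and call a cell *heavy* if $t_e>w(h)$. For a heavy cell, $\mu_e$ is concentrated on $[0,h)$. So a line has at most $h$ heavy cells. We set

$$\delta=1/\sqrt{\log n},\qquad p=\frac{40h}{\delta n},\qquad D=\lfloor n^{3/4}\rfloor .$$

Note that $p\to0$. The algorithm has four steps.

(a) Partition the heavy cells into matchings, none of them nearly perfect.

(b) Put each cell into a *pool* independently with probability $p$. Complete the matchings of step (a) to disjoint permutations, using pool cells that are not heavy.

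(c) Let each cell independently draw a position from $\mu_e$. For $b=1,\dots,\lfloor(n-h)/D\rfloor$, let $G_b$ consist of the cells outside the pool whose positions lie in $[h+(b-1)D,\,h+bD)$. Extract a factor from each $G_b$ and split it into permutations.

(d) Split the remaining cells into permutations arbitrarily.

**Lemma 5:** Steps (a) and (b) can be carried out in polynomial time with probability $1-o(1)$. The resulting modes have total duration at most

$$(1+4\delta)\int_0^hw+O\big(\sqrt{L\,t_{\max}}\big).$$

*Proof:* Consider the intervals $I_a=[(a-1)^2,a^2)$ for $1\le a\le\lceil\sqrt h\rceil$, and write $w_a=w((a-1)^2)$. Apply lemma 1 with $s=1$ to the probabilities $\mu_e(I_a)$ of the heavy cells. This assigns each heavy cell to a class $a$. Class $a$ has maximum degree at most $|I_a|+4=2a+3$, and its entries are at most $w_a$.

Split class $a$ into $\lceil(2a+3)/(1-2\delta)\rceil$ matchings. By exchanges along alternating paths we can make their sizes differ by at most one. Each of them then has at most $(1-2\delta)n+1\le(1-\delta)n$ cells. There are at most $2h$ matchings in all.

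Fix one of these matchings. It leaves $u\ge\delta n$ rows and $u$ columns free. By the Frobenius–Kőnig theorem, it can be completed if every block $X\times Y$ of free lines with $|X|+|Y|=u+1$ contains an available cell. Let $j=\min\{|X|,|Y|\}$. The expected number of pool cells in the block is at least $pju/2\ge20hj$. So the block has more than $10hj$ pool cells, except with probability $e^{-2hj}$. There are at most $2n^{2j}$ blocks for each $j$.

With probability $1-o(1)$, this lower bound holds for all blocks of all matchings. At most $hj$ cells of a block are heavy, and at most $2hj$ have been used in earlier completions. Thus all matchings can be completed in turn.

The added entries are at most $w(h)\le w_a$. The total duration is therefore at most $\sum_a\big((1+4\delta)(2a+3)+1\big)w_a$. For $a\ge2$ we have $(2a-3)w_a\le\int_{I_{a-1}}w$, and so

$$\sum_a(2a+3)w_a\le\int_0^hw+6\sum_aw_a .$$

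Finally, $w_a\le\min\{t_{\max},L/(a-1)^2\}$ gives $\sum_aw_a=O(\sqrt{L\,t_{\max}})$. ■

**Theorem 3:** For a positive $n\times n$ matrix with $n\ge2$, a randomized algorithm finds, in expected polynomial time, a schedule with exactly $n$ modes and duration at most

$$\Big(1+O\big(1/\sqrt{\log n}\big)\Big)\mathrm{OPT}(n)+O\Big(\sqrt{t_{\max}\,\mathrm{OPT}(n)}\Big).$$

In particular, the approximation ratio tends to $1$ as $t_{\max}/t^*\to0$.

*Proof:* Each $G_b$ contains its cells independently, with probabilities whose line sums are $(1-p)D$. By lemma 4, with probability $1-o(1)$ all the $G_b$ have $r$-factors with $r=\lfloor(1-n^{-1/5})(1-p)D\rfloor$. We find them by maximum flows. If this step or step (b) fails, we start again.

The graphs $G_b$ are pairwise disjoint and contain neither heavy cells nor pool cells. Hence the permutations of steps (b) and (c) are pairwise disjoint. The remaining cells form a regular graph, and step (d) brings the number of modes to exactly $n$.

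The entries of $G_b$ are at most $w(h+(b-1)D)$, and $r\le D$. So step (c) contributes a duration of at most

$$D\,w(h)+\int_h^nw .$$

The number of modes in step (d) is at most

$$n-r\Big\lfloor\frac{n-h}{D}\Big\rfloor\le h+D+pn+n^{4/5}+\frac nD=O(h/\delta).$$

None of these modes contains a heavy cell, so each lasts at most $w(h)$. By (5), their total duration is $O(L/(\delta\log n))=O(\delta L)$. The term $D\,w(h)$ obeys the same bound.

Adding the bound of lemma 5 gives $(1+O(\delta))L+O(\sqrt{L\,t_{\max}})$, and $L\le\mathrm{OPT}(n)$. For the last assertion, note that $n\ge t^*/t_{\max}$. ■

Some dependence on $t_{\max}$ is unavoidable. Take an instance of bipartite max edge coloring with $N$ vertices on each side, and pad it with tiny entries to order $n=2N^2$. Every coloring is a partial Latin square of order $N^2$, and by Evans (1960) it extends to a Latin square of order $n$. The two optima therefore agree up to an arbitrarily small error. Thus the $7/6$ hardness bound of de Werra et al. (2009) applies to positive matrices with $Q=n$.

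## 3 Sparse Matrices without Spare Modes

In this section $T$ is regular and $Q=\Delta$.

### 3.1 An Algorithm: One Bottleneck Flow Problem

As in method III of Rote and Vogel (1993), we determine many modes at once by a network flow.

**Theorem 4:** For a regular matrix, a schedule with $\Delta$ modes and duration at most $2\sqrt\Delta\cdot\mathrm{OPT}(\Delta)$ can be found in polynomial time.

*Proof:* Let $d=\lfloor\sqrt\Delta\rfloor$. By maximum flows, find a $(\Delta-d)$-factor of the positive cells whose largest entry is as small as possible. The $\Delta-d$ shortest modes of an optimal schedule form such a factor. So that largest entry is at most $\mathrm{OPT}(\Delta)/(d+1)$. Split the factor and the remaining positive cells into permutations. The duration is at most $d\,t_{\max}+\Delta\,\mathrm{OPT}(\Delta)/(d+1)$. ■

We shall now show that the exponent $1/2$ cannot be lowered.

### 3.2 Paths Instead of Permutations

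A *network* is an acyclic directed multigraph with a source of outdegree $\Delta$ and a sink, in which every other node has equal indegree and outdegree. Its arcs have weights at least $1/\Delta$. The arcs can be partitioned into $\Delta$ paths from the source to the sink. The *cost* of such a partition is the sum, over the paths, of the largest weight on the path.

**Lemma 6:** Given a network, we can construct in polynomial time a regular matrix with $\Delta$ positive entries per line such that $\mathrm{OPT}(\Delta)$ is the minimum cost of a partition. Its positive entries are arc weights or equal to $1/\Delta$.

*Proof:* Create a row for every node except the sink, and a column for every node except the source. An arc from $v$ to $v'$ becomes an edge of the same weight between row $v$ and column $v'$. An inner node $v$ has indegree $d_v\le\Delta$. We join its row and its column by $\Delta-d_v$ parallel edges of weight $1/\Delta$.

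The result is a $\Delta$-regular bipartite multigraph. Since the network is acyclic, a perfect matching consists of a path from the source to the sink, together with one added edge at each node off the path. Partitions into perfect matchings thus correspond to partitions into paths, with equal costs.

It remains to remove parallel edges. Replace each edge $ij$ by a new copy of $K_{\Delta,\Delta}$ from which one edge $i'j'$ has been deleted, together with the edges $ij'$ and $i'j$. These two edges receive the weight of $ij$, and the other new edges receive $1/\Delta$. By counting, a perfect matching contains both of the two edges or neither. Conversely, every partition of the old graph extends to the copies. So the minimum cost is unchanged. ■

### 3.3 The Reduction

Consider a 3-SAT formula with $N$ variables and $c\ge1$ clauses. We build an acyclic *gadget* with an entry node $a$ and an exit node $z$. Its arcs are *long*, *medium*, or *short*.

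- For each variable $i$ there are nodes $p_i$ and $p_i'$. The arcs $a\to p_1$, $p_i'\to p_{i+1}$, and $p_N'\to z$ are long.
- Each of the two literals $\xi$ of variable $i$ has its own *track*, a path from $p_i$ to $p_i'$. It contains a short arc $u_{\xi j}\to v_{\xi j}$ for every clause $j$ in which $\xi$ occurs. These arcs are separated from each other, and from the ends of the track, by medium arcs. If $\xi$ does not occur, the track is a single medium arc.
- Each clause $j$ has a node $r_j$ and one short arc $r_j\to z$. For every literal $\xi$ of the clause there are short arcs $a\to u_{\xi j}$ and $v_{\xi j}\to r_j$.
- Medium arcs leaving $a$ or entering $z$ are added until every other node has equal indegree and outdegree.

Write the outdegree of $a$ as $1+c+b$. The number $b\ge0$ is at most linear in the size of the formula. A path is *clean* if all its arcs are short.

**Lemma 7:** The formula is satisfiable if and only if the gadget has $c+1$ arc-disjoint paths from $a$ to $z$, one containing all long arcs and the others clean.

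*Proof:* A path through all long arcs must traverse one complete track of each variable, because after leaving a track it cannot reach the next long arc. We regard the traversed literals as false.

A clean path has the form $a\to u_{\xi j}\to v_{\xi j}\to r_j\to z$. Hence $c$ disjoint clean paths use each clause exactly once. They can avoid the traversed tracks exactly when every clause has a true literal. ■

One gadget can be defeated by letting a second path take over some long arcs. We therefore arrange many gadgets in such a way that a second path is seldom at hand.

Let $m\ge2$, and take $m^2$ copies of the gadget, with entries $a_g$ and exits $z_g$ for $g=1,\dots,m^2$. By convention, $z_g$ is the source for $g\le0$, and $a_g$ is the sink for $g>m^2$. We add

- $c$ short arcs from the source to $a_g$, and $c$ short arcs from $z_g$ to the sink, for $1\le g\le m^2$;
- one medium arc, the *link*, from $z_g$ to $a_{g+1}$, for $0\le g\le m^2$;
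- $b$ medium arcs from $z_g$ to $a_{g+m}$, for $1-m\le g\le m^2$.

This is a network with $\Delta=1+bm+cm^2$. Long, medium, and short arcs get the weights $1$, $1/m$, and $1/\Delta$.

**Lemma 8:** If the formula is satisfiable, some partition has cost at most $b+2$. Otherwise every partition has cost at least $m/2$.

*Proof:* Suppose the formula is satisfiable. By lemma 7, one path can follow the links and collect all long arcs, while $c$ clean paths pass through each gadget. The remaining arcs are balanced at every inner node, so they form $bm$ paths. These contain no long arc. The cost is at most $1+cm^2/\Delta+bm/m\le b+2$.

Now suppose the formula is unsatisfiable, and consider any partition. Let $R$ be the number of paths that contain a long arc. If $R\ge m/2$, we are done. So let $R<m/2$.

Call a gadget *shared* if its long arcs lie on at least two paths. If gadget $g$ is shared, one of these paths leaves $z_g$ by an arc other than the link. That path jumps to the sink or to $a_{g+m}$, and so it misses the next $m-1$ gadgets. Among any $m$ consecutive gadgets, therefore, at most $R$ are shared. It follows that more than $m^2/2$ gadgets are not shared.

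Every clean path passes through exactly one gadget, and a gadget carries at most $c$ of them. By lemma 7, a gadget that is not shared carries at most $c-1$. Hence at least $m^2/2$ paths are not clean. Each of them costs at least $1/m$. ■

**Theorem 5:** For every fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}(\Delta)$ within the factor $\Delta^{1/2-\varepsilon}$, where $\Delta$ is part of the input. This holds for regular matrices whose positive entries take only three values.

*Proof:* Let $S=b+c+2$ and $m=S^{\lceil2/\varepsilon\rceil}$. The network and the matrix of lemma 6 have polynomial size. By lemma 8, the optima in the two cases differ by a factor of at least $m/(2b+4)\ge m/S^2$. Since $m^2\le\Delta\le m^2S$,

$$\Delta^{1/2-\varepsilon}\le\frac{m\sqrt S}{m^{2\varepsilon}}\le\frac{m\sqrt S}{S^4}<\frac{m}{S^2}.$$

An approximation within $\Delta^{1/2-\varepsilon}$ would thus decide satisfiability. ■

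## 4 Conclusion

The difficulty of the matrix decomposition problem depends on two things: whether there are spare modes, and whether the matrix is dense. Spare modes absorb rounding errors, as in method II. In a positive matrix, lemma 4 and the random pool make it possible to do without them. In a sparse matrix without spare modes, the permutations can be forced to behave like disjoint paths, and the best ratio is $\Delta^{1/2-o(1)}$ unless P = NP.

Two ranges remain unresolved. For positive matrices with $Q$ larger than $n$ but below the threshold of theorem 2, we have proved only a constant ratio. For sparse regular matrices, we do not know how quickly the ratio falls from $\sqrt\Delta$ to $1+\varepsilon$ as modes are added.

We have not optimized the constants or the exponent $11$, and we have made no computational experiments. The guarantees of methods II and III become effective only for very large matrices. The program (4), however, has polynomial size. It provides a lower bound for testing heuristics with $n$ modes, and the proof of theorem 3 shows that this bound is asymptotically exact for positive matrices with $t_{\max}/t^*\to0$.
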